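# Forecasting Reward Hacking: Each Hidden Strategy Doubles the Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a language model against a proxy reward helps only up to a point, and one would like to know that point before paying for the optimization. Calibration methods that reweight $m$ scored samples of the reference model reach about $\log m$ nats of KL divergence, whereas optimizing a response of $H$ tokens can move the policy by order $H$ nats. We determine how many samples are needed to see that far. We model the reference policy as a mixture of $K$ hidden strategies, such as language models with fading memory, between which optimization can switch abruptly. We introduce `HedgeCast`, which observes only pairs of proxy and true scores and requires no separation between strategies. It tunes the KL-regularized optimum, Best-of-$n$, and Best-of-Poisson to within $\varepsilon$ per token, up to ties between strategies. For the KL-regularized optimum, with small fixed $\varepsilon$ and large $H$, we prove that the optimal number of samples is
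$$H^{\Theta(2^K\log(1/\varepsilon))}.$$
Thus even abrupt hacking can be forecast from polynomially many samples. However, the exponent is exponential in the number of hidden strategies, even when none of them is rare. For a single strategy we find the exact exponents.

## 1 Introduction

Best-of-$n$ (BoN) and RLHF push a reference model toward responses that score well under a proxy reward. As the pressure grows, the true reward often rises and then falls [2]. Khalaf et al. [1] call the best operating point the *hacking threshold*, and call tuning toward it *hedging*. Their algorithm, `HedgeTune`, needs only the proxy and true scores of responses drawn from the reference model. They also propose Best-of-Poisson (BoP) as a way to explore the RLHF path without training a model for each point on it.

This program faces an obstacle: **reweighting cannot see past the sample**. Importance sampling typically needs about $e^D$ draws to evaluate a policy at KL divergence $D$ [3]. At a fixed regularization strength, $D$ grows linearly with the response length, so the responses that the optimized policy favors never appear in the calibration data. Following the trend of the observed curve is also unsafe, because hacking can arrive as a phase transition [4]. We therefore ask:

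<p align="center"><b>How many scored reference samples does it take to locate a hacking threshold that lies far beyond all of them?</b></p>

Some structure is necessary, since an arbitrary true reward can be changed on unseen responses without affecting the data [5]. We use the structure of long responses. The model draws one of $K$ hidden strategies, for example solving a problem honestly or padding the answer, and rewards then accumulate along the text.

**Overview of main results.** Our main object is the RLHF optimum
$$\pi_\lambda=\arg\max_\pi\ \lambda\,\mathbb E_\pi[r_p]-D_{\mathsf{KL}}(\pi\|\pi_{\rm ref}),\qquad \pi_\lambda\propto\pi_{\rm ref}\,e^{\lambda r_p}.\tag{1}$$
Within one strategy, the true reward is analytic in $\lambda$, so a few cumulants of the scores determine it approximately. This argument fails for a mixture, whose curve can jump in the limit of long responses.

Our main technical result is that the moments of the mixture nevertheless determine the cumulants of *every* strategy, however much the strategies overlap. The number of moments used is proportional to $2^K$. A matching construction shows that the resulting sample exponent is optimal up to a constant factor.

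Our contributions are the following:

- We give an algorithm that recovers all hidden strategies from polynomially many score pairs (Theorem 1), and hedges RLHF, BoN, and BoP at KL divergence of order $H$ (Corollary 1).
- We show that the optimal sample exponent for RLHF is $\Theta(2^K\log(1/\varepsilon))$ (Theorem 2).
- For one strategy, we obtain exact exponents at both sublinear and linear KL divergence (Theorem 3).

## 2 Forecasting Reward Hacking

**Notation and Technical Assumptions.** Fix a prompt. Responses have $H$ tokens from a finite alphabet of any size. The proxy reward $r_p$ and true reward $r_t$ take values in $[0,H]$. A forecaster receives $m$ independent pairs $(r_p(X),r_t(X))$ with $X\sim\pi_{\rm ref}$, and nothing else about the responses.

Fix constants $\Lambda,\omega>0$, $\delta\in(0,1/2]$, and $B\ge\Lambda+3$. Unless stated otherwise, asymptotic notation refers to $H\to\infty$ with all other parameters fixed.

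A law $\mu$ on $[0,H]^2$ is *regular* if
$$\psi(\lambda,s)=H^{-1}\log\mathbb E_\mu\, e^{\lambda r_p+s r_t}$$
extends holomorphically, with $|\psi|\le B$, to the set of complex $(\lambda,s)$ with $\operatorname{dist}(\lambda,[0,\Lambda])<\delta$ and $|s|<\delta$.

**Assumption 1 (Hidden Strategies).** Under $\pi_{\rm ref}$, the scores have law $\sum_j p_j\mu_j$. There are at most $K$ components, each $\mu_j$ is regular, and each $p_j\ge H^{-\omega}$.

We call the components *strategies*. Some lower bound on the weights is unavoidable, since a strategy with $p_j\ll1/m$ is not sampled. Regularity holds well beyond the memoryless models of [7].

**Proposition 1 (Fading Memory Implies Regularity).** Let $r_p=\sum_i a_i(x_{\le i})$ and $r_t=\sum_i b_i(x_{\le i})$, with summands in $[0,1]$. Let $L>0$ and $\rho\in(0,1)$. Suppose that whenever histories $h,h'$ of length $i-1$ agree in their last $\ell\ge0$ tokens, every token $x$ satisfies
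$$\pi(x|h)\le e^{L\rho^\ell}\pi(x|h'),\qquad |a_i(hx)-a_i(h'x)|,\ |b_i(hx)-b_i(h'x)|\le L\rho^\ell .$$
Then the score law under $\pi$ is regular for every $\Lambda$, with $\delta$ depending only on $L,\rho,\Lambda$.

Write $\psi_j(\lambda)=\psi_j(\lambda,0)$ and $f_j(\lambda)=\partial_s\psi_j(\lambda,0)$. We call $(\psi_j,\psi_j',f_j)$ the *profile* of strategy $j$.

**Alignment methods.** For a method with parameter $\theta$, let $f(\theta)$ be its expected true reward divided by $H$. Each strategy has a *fitness* $u_j(\theta)$ and a *value* $y_j(\theta)$.

1. **RLHF.** Here $\theta=\lambda\in[0,\Lambda]$, $u_j=\psi_j(\lambda)$, and $y_j=f_j(\lambda)$. From (1),
$$f(\lambda)=\frac{\sum_jp_je^{H\psi_j(\lambda)}f_j(\lambda)}{\sum_jp_je^{H\psi_j(\lambda)}}.\tag{2}$$
2. **BoN and BoP.** These return the best of $\lceil e^{\theta H}\rceil$ and $1+\mathrm{Poisson}(e^{\theta H})$ candidates, respectively. For these two methods only, assume $\psi_j''\ge\sigma>0$ on $[0,\Lambda]$, and let $\theta$ range over a fixed compact subinterval of $(0,\sigma\Lambda^2/2)$. Let $\lambda_j\in(0,\Lambda)$ solve $\lambda\psi_j'(\lambda)-\psi_j(\lambda)=\theta$. Set $u_j=\psi_j'(\lambda_j)$ and $y_j=f_j(\lambda_j)$.

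Call $j$ *$\varepsilon$-fittest* if $u_j\ge\max_iu_i-\varepsilon$. Let $\underline f_\varepsilon(\theta)$ and $\overline f_\varepsilon(\theta)$ be the smallest and largest values of an $\varepsilon$-fittest strategy.

**Lemma 1 (The Fittest Strategy Takes Over).** For all three methods and each fixed $\varepsilon>0$,
$$\underline f_\varepsilon(\theta)-o(1)\le f(\theta)\le\overline f_\varepsilon(\theta)+o(1),$$
uniformly over $\theta$ and over models.

Abrupt hacking occurs when a strategy of low value overtakes one of high value.

**Definition 1 (Hedges and the Sample Exponent).** A parameter $\hat\theta$ is an *$\varepsilon$-hedge* if
$$f(\hat\theta)\ge\sup_\theta\underline f_\varepsilon(\theta)-\varepsilon.$$
The *sample exponent* $\mathsf S_K(\varepsilon)$ is the infimum of all $e$ for which the following holds for all large $H$: some forecaster using $\lceil H^e\rceil$ samples returns an $\varepsilon$-hedge for RLHF with probability at least $3/4$ under every model satisfying Assumption 1.

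If only one strategy is $\varepsilon$-fittest at the best parameter, an $\varepsilon$-hedge is within $\varepsilon+o(1)$ of $\sup f$. At a tie, the benchmark takes the worse outcome. This reflects a real ambiguity: tilting any one tied strategy solves (1) to within $\varepsilon+o(1)$ per token. We make no assumption on the number of peaks of $f$.

## 3 HedgeCast: Recovering the Hidden Strategies

With one strategy and polynomially many samples, every observed true reward is within $O(\sqrt{H\log H})$ of its mean with high probability. Every weighted average with nonnegative weights therefore forecasts a flat curve, up to $o(1)$ per token. `HedgeCast` instead fits the cumulants of each strategy and continues each profile analytically.

Let $\phi$ map the unit disc conformally onto the $\delta/2$-neighborhood of $[0,\Lambda]$, with $\phi(0)=0$ and $\phi'(0)>0$. If $g(\phi(w))=\sum_dg_dw^d$ near zero, define
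$$\mathcal C_kg(\lambda)=\sum_{d<k}g_d\,\phi^{-1}(\lambda)^d .$$
This depends linearly on the first $k$ Taylor coefficients of $g$ at zero.

> **Algorithm 1: `HedgeCast`**
>
> **Inputs:** score pairs, accuracy $\varepsilon$, degree $k$.
>
> **Step 1.** Set $N=\lceil2^{K+1}(\omega+20)k\rceil$. For $a+b\le N$, compute the sample mean $\hat M_{ab}$ of $(r_p/H)^a(r_t/H)^b$.
>
> **Step 2.** Find at most $K$ weights $\hat p_i\in[H^{-\omega},1]$ and real polynomials $\hat P_i(\lambda,s)$ such that
> $$\Big|H^{-a-b}\,\partial_\lambda^a\partial_s^b\sum_i\hat p_ie^{\hat P_i}\Big|_{(0,0)}-\hat M_{ab}\Big|\le2H^{-N-1}\qquad(a+b\le N).$$
> Each polynomial must have degree at most $N$, no constant term, and coefficients at most $H\log H$ in absolute value.
>
> **Step 3.** Obtain fitted profiles by applying $\mathcal C_k$ to $\hat P_i/H$, $\partial_\lambda\hat P_i/H$, and $\partial_s\hat P_i/H$ at $s=0$.
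>
> **Step 4.** From these, compute fitnesses $\hat u_i$, values $\hat y_i$, and
> $$\hat f(\theta)=\min\{\hat y_i(\theta):\hat u_i(\theta)\ge\max\nolimits_l\hat u_l(\theta)-3\varepsilon/5\}.$$
> Return $\hat\theta$ with $\hat f(\hat\theta)\ge\sup\hat f-\varepsilon/5$.

For BoN and BoP, Step 4 takes $\hat\lambda_i\in[0,\Lambda]$ to minimize the absolute residual in the fitted equation for $\lambda_j$. Step 2 has a fixed number of unknowns, so a search over an inverse-polynomial grid takes time polynomial in $H$.

**Theorem 1 (Recovery without Separation).** There is $C=C(\Lambda,\delta,B)$ with the following property. Let $\eta\in(0,1/2)$, $k=\lceil C\log(1/\eta)\rceil$, and $m\ge H^{2N+3}$. For all large $H$, under Assumption 1 and with probability at least $1-e^{-H}$:

- every true profile is within $\eta$ of some fitted profile, uniformly on $[0,\Lambda]$;
- every fitted profile is within $\eta$ of some true profile, uniformly on $[0,\Lambda]$.

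**Corollary 1 (Hedging beyond the Sample).** Fix $\varepsilon\in(0,1/2)$ and any of the three methods. For large $H$, `HedgeCast` with $H^{C2^K\log(1/\varepsilon)}$ samples returns an $\varepsilon$-hedge with probability at least $1-e^{-H}$. On the same event, $|\hat f(\theta)-f(\theta)|\le\varepsilon$ wherever only one strategy is $\varepsilon$-fittest. The constant $C$ does not depend on $K$, $\varepsilon$, or $H$.

The difficulty is that a strategy has infinitely many unknown cumulants. High cumulants of one strategy could mask low cumulants of another, and each further moment brings new unknowns.

We handle this by examining the moment generating function on circles of radius $H^{-\alpha}$. As $\alpha$ grows, strategies merge into clusters. A Wronskian limits the cancellation at each merger, and these limits combine to give the factor $2^K$ (Lemma 2, Appendix C).

## 4 The Price of Hidden Strategies

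For a mixture of $K$ univariate Gaussians, $O(K)$ moments suffice and the sample exponent is linear in $K$ [14]. Here the exponential dependence is necessary.

**Theorem 2 (Optimal Sample Exponent).** There is $C=C(\Lambda,\delta,B,\omega)$ such that, for every $K\ge1$, as $\varepsilon\to0$,
$$(1-o(1))\,\frac{2^{K-1}\log(1/\varepsilon)}{\log\coth(\Lambda/4)}\ \le\ \mathsf S_K(\varepsilon)\ \le\ C\,2^K\log(1/\varepsilon).$$
The lower bound uses only models whose weights all tend to $1/K$ as $H\to\infty$.

The proof starts from two strategies whose first $q-1$ cumulants agree. Optimization raises the true reward under one and lowers it under the other.

We then add $K-1$ decoy strategies to each model, none of which is the fittest at any fixed $\lambda>0$. Each decoy differs very slightly between the two models. We choose that difference by Padé approximation, so that it nearly doubles the number of moments on which the models agree.

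**What annotation buys.** Suppose each sample is labeled with its strategy. With high probability, every strategy receives at least $mH^{-\omega}/2$ samples. Applying Theorem 1 to each with $K=1$ gives exponent $O(\log(1/\varepsilon))$, independently of $K$. The whole factor $2^K$ is thus the cost of seeing scores without knowing which behavior produced them.

## 5 Forecasting with a Single Strategy

When $K=1$, sample cumulants suffice, and the exponents can be found exactly.

**Theorem 3 (Exact Exponents).** Let $K=1$.

**(i) Sublinear divergence.** Fix $\beta\in(0,1)$ such that $1/(1-\beta)$ is not an integer. Put $k=\lfloor1/(1-\beta)\rfloor$, $D=H^\beta$, and $\lambda=\sqrt{D/H}$. To estimate $\mathbb E_{\pi_\lambda}[r_t]$ within $\sqrt H$ with probability $3/4$, $O(D^k)$ samples suffice and $D^{k-o(1)}$ are necessary.

**(ii) Linear divergence.** Restrict to independent, not necessarily identically distributed tokens, with $r_p=\sum_ia_i(x_i)$, $r_t=\sum_ib_i(x_i)$, and summands in $[0,1]$. As $\varepsilon\to0$, the sample exponent of this class is
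$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\coth(\Lambda/4)}.$$

In part (i), $D$ is the order of the KL divergence whenever $\operatorname{Var}(r_p)=\Theta(H)$. The optimal sample size grows in steps:

| KL divergence $D=H^\beta$ | Samples, up to $D^{o(1)}$ |
|---|---|
| $0<\beta<1/2$ | $D$ |
| $1/2<\beta<2/3$ | $D^2$ |
| $2/3<\beta<3/4$ | $D^3$ |

## 6 Related Work

**Reward Hacking.** Gao et al. [2] fit empirical laws to overoptimization curves, and Pan et al. [4] observe phase transitions. The hedging problem and the score-only data model come from [1], which focuses on curves with one turning point. BoN curves can turn several times [5, 6]. Without assumptions, a finite pool cannot certify their behavior beyond its size [5]. Yang et al. [7] relate BoN to (1) for memoryless models, and Lemma 1 is a large-deviation argument of the same kind.

**Forecasting from Reference Samples.** Monteiro Paes et al. [8] write the optimal reward gain as a covariance under the reference model and estimate it from samples. Wang et al. [9] forecast the first-order response of RLHF to reward edits. Li et al. [10] extrapolate the expected best score when the upper tail is exactly Gaussian. We know of no published polynomial guarantee for true reward across phase transitions at linear KL divergence, or of a matching lower bound.

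**Techniques.** Continuing a truncated series through a zero-free region is Barvinok's interpolation method [12]. Physicists use high cumulants to locate phase transitions [13]. Analyticity for one-dimensional systems with fading memory is classical [21], and our proof of Proposition 1 uses a coupling in the style of [22].

Wronskian bounds on zeros appear in [15, 16], and the field of asymptotic numbers is Robinson's [18]. Bernoulli sums with Chebyshev parameters appear in [19]. The truncation orders in Theorem 3(i) parallel those for the Cramér series [23]. The new ingredients are the cluster recursion in Lemma 2 and the decoy construction that matches it.

## 7 Conclusion

For long responses generated by a few regular strategies, polynomially many reference scores determine where optimization should stop. This remains true when hacking is abrupt and involves responses that are exponentially unlikely under the reference model. The optimal exponent grows as $2^K$, and annotating samples by behavior removes that growth.

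The results have limits. They are asymptotic in $H$, and the exponents for mixtures are too large for direct use. Assumption 1 excludes rewards that change character only on unseen text. Finally, we forecast the exact optimum (1), while real training runs also depend on the optimization recipe [11].

## Supplementary Material

## A Overview

- Appendix B proves Proposition 1 and Lemma 1.
- Appendix C proves Theorem 1 and Corollary 1, which give the upper bound in Theorem 2.
- Appendix D proves the lower bound in Theorem 2.
- Appendix E proves Theorem 3.

Positive constants $c,C$ may change between lines and never depend on $H$.

## B Forecasting Reward Hacking

### B.1 Proof of Proposition 1

**A contraction.** Put $\tau_\ell=1-\exp(-2L\rho^\ell/(1-\rho))$. For a complex function $\varphi$ on histories of a given length, let $[\varphi]$ be the least constant such that
$$|\varphi(h)-\varphi(h')|\le[\varphi]\,\tau_\ell$$
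whenever $h,h'$ agree in their last $\ell\ge0$ tokens. Let $T\varphi(h)=\sum_x\pi(x|h)\varphi(hx)$.

For such $h,h'$, the next tokens can be coupled to agree with probability at least $e^{-L\rho^\ell}$. Since $\tau_0\le1$,
$$|T\varphi(h)-T\varphi(h')|\le[\varphi]\big(1-e^{-L\rho^\ell}(1-\tau_{\ell+1})\big)=[\varphi]\Big(1-e^{-\frac{1+\rho}{1-\rho}L\rho^\ell}\Big).$$
The last bracket divided by $\tau_\ell$ is below $1$ for each $\ell$, and tends to $(1+\rho)/2$. Hence $[T\varphi]\le(1-4\eta)[\varphi]$ for some $\eta=\eta(L,\rho)\in(0,1/4)$.

**Analyticity near zero.** Let $g_i=e^{\lambda a_i+sb_i}$. Since $\tau_\ell\ge c\rho^\ell$, there is $\delta>0$ such that $\sup|g_i-1|$ and $[g_i]$ are at most $\eta^2/3$ for $|\lambda|,|s|<\delta$. Fix a string with prefixes $h_i^*$, and define
$$\varphi_H=1,\qquad z_i=T(g_i\varphi_i)(h^*_{i-1}),\qquad\varphi_{i-1}=T(g_i\varphi_i)/z_i .$$

Suppose $\varphi_i(h_i^*)=1$ and $[\varphi_i]\le\eta$. Then $\sup|\varphi_i-1|\le\eta$, so $\sup|g_i\varphi_i-1|$ and $[g_i\varphi_i]$ are at most $\eta(1+\eta)$. Thus $|z_i-1|\le2\eta<1/2$, and
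$$[\varphi_{i-1}]\le\frac{(1-4\eta)\,\eta(1+\eta)}{1-2\eta}\le\eta .$$
By induction these bounds hold for all $i$. The moment generating function equals $\prod_iz_i$. It therefore has a holomorphic logarithm of modulus at most $H$.

**Moving along the real axis.** For $\lambda_0\in[0,\Lambda]$, let
$$V(h)=\mathbb E\Big[\exp\Big(\lambda_0\sum_{i>|h|}a_i\Big)\,\Big|\,h\Big].$$
Comparing continuations term by term gives $V(h)/V(h')\le\exp\big((1+\Lambda)L\rho^\ell/(1-\rho)\big)$.

The tilted policy has conditionals $\pi(x|h)e^{\lambda_0a_i(hx)}V(hx)/V(h)$. It therefore satisfies the hypothesis with $L$ replaced by $2(1+\Lambda)L/(1-\rho)$. The previous step extends $\psi$ to a polydisc of fixed radius around $(\lambda_0,0)$, with $|\psi|\le\Lambda+1$. These extensions agree at real points, and hence on their overlaps. ∎

### B.2 Proof of Lemma 1

For RLHF, the strategies that are not $\varepsilon$-fittest have total weight at most $H^\omega e^{-\varepsilon H}$ in (2).

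For BoN and BoP, we may assume that the number of candidates lies between $e^{\theta H}/2$ and $2e^{\theta H}$, since this has probability $1-o(1)$. Let $\mu_{j,\lambda}\propto\mu_je^{\lambda r_p}$. By Cauchy's estimates and Chernoff's bound, each of $r_p/H$ and $r_t/H$ is within $\eta\le1$ of its mean under $\mu_{j,\lambda}$, except with probability $2e^{-c\eta^2H}$.

The function $D_j(\lambda)=\lambda\psi_j'-\psi_j$ vanishes at zero and has derivative in $[\sigma\lambda,C\lambda]$. So $\lambda_j$ is well defined and bounded away from zero. Fix $\eta\in(0,1)$, and put $\eta'=\min\{\varepsilon/2,c\eta^2/(2\Lambda)\}$ and $u^*=\max_ju_j$.

Take $j$ with $u_j=u^*$. Choose $\lambda=\lambda_j-h\ge0$, with $h>0$ a constant small enough that $\psi_j'(\lambda)\ge u^*-\eta'/2$. Then $D_j(\lambda)\le\theta-\sigma h^2/2$. By a change of measure, one candidate satisfies $|r_p/H-\psi_j'(\lambda)|\le H^{-1/3}$ with probability at least
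$$\tfrac12p_j\exp\big(-HD_j(\lambda)-\Lambda H^{2/3}\big)\ge e^{-\theta H+c'H}$$
for a constant $c'>0$. With probability $1-o(1)$, the winner therefore has $r_p/H\ge u^*-\eta'$.

On this range of scores, every strategy $j$ satisfies
$$\frac{d\mu_j}{d\mu_{j,\lambda_j}}\le\exp\big(-H\theta-H\lambda_j(u^*-u_j-\eta')\big).$$
Among candidates in this range, the expected number from strategies that are not $\varepsilon$-fittest is thus exponentially small. The expected number whose $r_t/H$ differs from their strategy's value by more than $\eta$ is at most $4e^{H(\Lambda\eta'-c\eta^2)}=o(1)$. Since $r_t/H$ is bounded and $\eta$ is arbitrary, the lemma follows. ∎

## C Analysis of HedgeCast

### C.1 How much can strategies cancel?

**Orders of magnitude.** Fix a sequence of values $H\to\infty$ and a free ultrafilter on it. For a real sequence $x=(x_H)$ bounded by a power of $H$, define
$$v(x)=-\lim\log_H|x_H|\in(-\infty,\infty],$$
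with the limit taken along the ultrafilter. Identifying sequences whose difference has $v=\infty$ gives a field $\mathbb K$.

We have $v(xy)=v(x)+v(y)$ and $v(x+y)\ge\min\{v(x),v(y)\}$. Nonzero real constants have $v=0$, so the residue field $\{v\ge0\}/\{v>0\}$ has characteristic zero.

For $G=\sum_dg_dz^d\in\mathbb K[[z]]$ and $\alpha>0$, let
$$v_\alpha(G)=\inf_d\,\big(v(g_d)+\alpha d\big).$$
Informally, $G$ has size $H^{-v_\alpha(G)}$ at radius $H^{-\alpha}$. Clearly $v_\alpha(G_1G_2)\ge v_\alpha(G_1)+v_\alpha(G_2)$. If $P(0)=0$ and $v_\alpha(P)\ge0$, then $v_\alpha(e^{\pm P})\ge0$, so multiplication by $e^P$ preserves $v_\alpha$.

**Clusters.** Consider
$$F=\sum_{j=1}^Jc_je^{P_j}=\sum_dF_dz^d,$$
where $v(c_j)\ge0$, $P_j(0)=0$, and every coefficient of $P_j$ has $v\ge-1$.

The condition $v_\alpha(P_i-P_j)\ge0$ defines an equivalence relation. We call its classes the *clusters at level $\alpha$*. If $e_d$ are the coefficients of $P_i-P_j$, the condition holds exactly when
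$$\alpha\ge\gamma_{ij}:=\max\Big\{0,\ \sup_{d\ge1}\frac{-v(e_d)}d\Big\}.$$
Since $-v(e_d)/d\le1/d$, we have $\gamma_{ij}\le1$, and the supremum is attained whenever it is positive.

For each cluster $T$, fix a representative $i\in T$ and define
$$\gamma_T=\max_{j,l\in T}\gamma_{jl},\qquad F_T=\sum_{j\in T}c_je^{P_j-P_i},\qquad\nu_T(\alpha)=v_\alpha(F_T).$$
For positive $\alpha\ge\gamma_T$, we have $\nu_T(\alpha)\ge0$.

**Lemma 2 (Moment Gap).** Let $T_0$ be a cluster at level $\alpha_0\in(0,1]$, with $\nu_0=\nu_{T_0}(\alpha_0)<\infty$. Put
$$N_0=2^{J/2}(\nu_0+20)/\alpha_0 .$$
Then some $d\le N_0$ satisfies $v(F_d)+d\le N_0$.

We first record a standard multiplicity bound.

**Lemma 3.** Over a field of characteristic zero, let $A_1,\dots,A_\ell$ be nonzero polynomials. Let $Q_1,\dots,Q_\ell$ be distinct polynomials of degree at most $e$ that vanish at zero. Then $\sum_iA_ie^{Q_i}$ is nonzero, and vanishes at zero to order at most $\sum_i\deg A_i+\binom\ell2e$.

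*Proof.* The series $A_ie^{Q_i}$ are linearly independent. To see this, divide a linear relation by $e^{Q_\ell}$, differentiate $\deg A_\ell+1$ times, and use induction. The other terms survive, because $A'+Q'A\ne0$ when $A\neq0$ and $Q$ is nonconstant.

Linearly independent formal power series in characteristic zero have a nonzero Wronskian [17]. Let $E=z\,d/dz$. The determinant $\det\big(E^l(A_ie^{Q_i})\big)_{0\le l<\ell,\ 1\le i\le\ell}$ is that Wronskian times a power of $z$. It equals $\Delta e^{\sum_iQ_i}$ for a nonzero polynomial $\Delta$ of degree at most $\sum_i\deg A_i+\binom\ell2e$.

Replace one column by the sum of all columns. Since $E$ does not lower the order of vanishing, $\Delta$ vanishes to at least the order of $\sum_iA_ie^{Q_i}$. ∎

*Proof of Lemma 2.* For $F_T\ne0$, call $d$ a *minimizer of $T$ at $\alpha$* if it attains the infimum defining $\nu_T(\alpha)$.

If $\alpha>\gamma_T$, the set of minimizers is finite and nonempty. Indeed, for $\beta\in(\gamma_T,\alpha)$, the $d$-th term of the infimum is at least $(\alpha-\beta)d$.

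If $d$ is a minimizer at $\beta$ and $d'$ is a minimizer at $\alpha>\beta$, the definition gives
$$d'(\alpha-\beta)\le\nu_T(\alpha)-\nu_T(\beta)\le d(\alpha-\beta).\tag{3}$$
In particular, $d'\le d$.

**Step 1: one merger.** Suppose $\gamma=\gamma_T>0$. Just below level $\gamma$, the cluster $T$ splits into clusters $S_1,\dots,S_\ell$. Suppose $\nu=\min_i\nu_{S_i}(\gamma)$ is finite, as it must be if $F_T\neq 0$. Let $I$ be the set of indices attaining this minimum. For $i\in I$, let $d_i$ be the largest minimizer of $S_i$ at $\gamma$. We claim that
$$\nu_T(\gamma)=\nu,\quad\text{and $T$ has a minimizer }d\le\sum_{i\in I}d_i+\frac1\gamma\binom\ell2\text{ at }\gamma.\tag{4}$$

Write $F_T=\sum_iF_{S_i}e^{R_i}$, where $R_i$ is the exponent of the representative of $S_i$ minus that of $T$. Substitute $H^{-\gamma}z$ for $z$ and multiply by $H^\nu$. All coefficients now have $v\ge0$, so we may pass to the residue field.

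The factor $F_{S_i}$ becomes a polynomial of degree $d_i$ if $i\in I$, and zero otherwise. The exponent $R_i$ becomes a polynomial $Q_i$ of degree at most $1/\gamma$, since its rescaled $d$-th coefficient has $v\ge\gamma d-1$. The $Q_i$ are distinct, because the supremum defining $\gamma$ is attained for each pair of representatives.

By Lemma 3, the reduced series has a nonzero coefficient whose index satisfies the bound in (4). This proves the claim.

**Step 2: a bound for every cluster.** Let $F_T\ne0$. We show that
$$\alpha d\le\lfloor|T|/2\rfloor\,\nu_T(\alpha)+\binom{|T|}2\tag{5}$$
for every minimizer $d$ at $\alpha>\gamma_T$, and for some minimizer at $\alpha=\gamma_T$ when $\gamma_T>0$.

We use induction on $|T|$. For a singleton, $d=0$. If $|T|\ge2$ and $\gamma_T=0$, all coefficients of $F_T$ have $v\ge0$, so $\alpha d\le\nu_T(\alpha)$.

Otherwise, insert the induction hypothesis into (4), and use
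$$\sum_i\lfloor|S_i|/2\rfloor\le\lfloor|T|/2\rfloor,\qquad\sum_i\binom{|S_i|}2+\binom\ell2\le\binom{|T|}2 .$$
This proves (5) for one minimizer $d$ at $\gamma_T$. For a minimizer $d'$ at $\alpha>\gamma_T$, inequality (3) gives
$$\alpha d'\le\gamma_Td+\nu_T(\alpha)-\nu_T(\gamma_T).$$
Since $\lfloor|T|/2\rfloor\ge1$ and $\nu_T$ is nondecreasing, (5) follows.

**Step 3: following one cluster.** Let $T_0\subsetneq T_1\subsetneq\dots\subsetneq T_L=\{1,\dots,J\}$ be the clusters containing $T_0$. Put $n_l=|T_l|$, and $\alpha_l=\gamma_{T_l}$ for $l\ge1$. Then $\alpha_0<\dots<\alpha_L\le1$. Define
$$M_0=2^{n_0/2}\nu_0+\binom{n_0}2,\qquad M_{l+1}=2^{(n_{l+1}-n_l)/2}M_l+\binom{n_{l+1}}2 .$$
We claim that $\nu_{T_l}(\alpha_l)\le M_l\alpha_l/\alpha_0$, and that $T_l$ has a minimizer at $\alpha_l$ of size at most $M_l/\alpha_0$.

For $l=0$ this follows from (5). Assume it for $l$, and put $\gamma=\alpha_{l+1}$ and $q=n_{l+1}-n_l$. By (3), $\nu_{T_l}(\gamma)\le M_l\gamma/\alpha_0$, and every minimizer of $T_l$ at $\gamma$ is at most $M_l/\alpha_0$.

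Apply (4) to $T_{l+1}$. It gives $\nu_{T_{l+1}}(\gamma)=\nu\le M_l\gamma/\alpha_0$. Bound the contributions of the subclusters other than $T_l$ by (5). We obtain a minimizer
$$d\le\frac{M_l}{\alpha_0}+\frac1\gamma\left(\lfloor q/2\rfloor\,\nu+\binom{n_{l+1}}2\right)\le\frac1{\alpha_0}\left((1+\lfloor q/2\rfloor)M_l+\binom{n_{l+1}}2\right).$$
Since $1+\lfloor q/2\rfloor\le2^{q/2}$, the claim holds for $l+1$.

Unrolling the recursion gives
$$2^{-J/2}M_L\le\nu_0+\sum_{n\ge2}\binom n22^{-n/2}=\nu_0+\frac{1/2}{(1-2^{-1/2})^3}<\nu_0+20 .$$
So some coefficient $g_d$ of $F_{T_L}$ has $d\le N_0$ and $v(g_d)+\alpha_Ld\le\alpha_LN_0$. Consequently $v(g_d)+d\le N_0$.

Finally, $F_{T_L}=e^{-P_i}F$ with $v_1(e^{-P_i})\ge0$. Hence some coefficient of $F$ of index at most $d$ satisfies the same inequality. ∎

### C.2 Proof of Theorem 1

**Moments.** By Hoeffding's inequality, with probability at least $1-e^{-H}$ all the $\hat M_{ab}$ are within $H^{-N-1}$ of their expectations. Work on this event.

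Let $P_j=H\psi_j(\lambda,s)$. By Cauchy's estimates, its Taylor coefficients of degree $d$ are at most $HB\delta^{-d}$ in absolute value. So for large $H$, the true weights and the degree-$N$ Taylor polynomials of the $P_j$ are feasible in Step 2. For any feasible fit, the function
$$F=\sum_jp_je^{P_j}-\sum_i\hat p_ie^{\hat P_i}$$
has Taylor coefficients of size $O(H^{d-N-1})$ in each degree $d\le N$.

**Matching.** We claim that for large $H$, each exponent on either side has a partner on the other side whose coefficients of degree at most $k$ agree with its own within $H^{2/3}$.

Suppose not, and take counterexamples with $H\to\infty$. Passing to a subsequence, fix the number of terms on each side and the index of the unmatched term.

For a real number $\xi$, restrict $F$ to the line $(\lambda,s)=(z,\xi z)$. This is a sum as in Appendix C.1, with $J\le2K$ and $v(F_d)+d\ge N+1$ for all $d\le N$. Let $T_0$ be the cluster of the unmatched term at level $\alpha_0=1/(2k)$.

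If $T_0$ contained terms from one side only, the constant coefficient of $F_{T_0}$ would have absolute value at least $H^{-\omega}$. Then $\nu_0\le\omega$ and $N_0\le N$, contradicting Lemma 2. So $T_0$ contains a term from the other side.

One such term serves for infinitely many $\xi$. For these $\xi$ and each $d\le k$, the coefficient of $z^d$ in the difference of the two exponents has $v\ge-d/(2k)\ge-1/2$. This coefficient is a polynomial of degree at most $d$ in $\xi$. Interpolating at $k+1$ fixed values of $\xi$ shows that every bivariate coefficient of degree at most $k$ has $v\ge-1/2$. This contradicts the absence of a partner.

**Continuation.** Each function $g$ in a true profile is holomorphic and bounded by $2B/\delta$ on the image of $\phi$. Let $\zeta=\max_{[0,\Lambda]}|\phi^{-1}|<1$. Cauchy's estimates give
$$\sup_{[0,\Lambda]}|\mathcal C_kg-g|\le\frac{2B}\delta\cdot\frac{\zeta^k}{1-\zeta}\le\frac\eta2$$
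for a suitable constant in the definition of $k$. Replacing the true coefficients by those of a partner changes $\mathcal C_kg$ by $O(H^{-1/3})$. ∎

### C.3 Proof of Corollary 1

Put $\eta=\varepsilon/5$, and apply Theorem 1 with accuracy $c\eta$. For small $c$, partners have fitnesses and values within $\eta$ of each other, uniformly in $\theta$.

For RLHF this is immediate. For BoN and BoP, minimality of the residual gives $|D_j(\hat\lambda_i)-\theta|\le2(\Lambda+1)c\eta$. On the other hand,
$$|D_j(\hat\lambda_i)-D_j(\lambda_j)|\ge\tfrac12\sigma\lambda_j|\hat\lambda_i-\lambda_j|.$$
The assertion follows because $\lambda_j$ is bounded away from zero and true profiles are uniformly Lipschitz.

It follows that $|\max\hat u-\max u|\le\eta$. Every $\eta$-fittest strategy thus has a partner included in the minimum defining $\hat f$. Conversely, every fitted strategy included there has a $5\eta$-fittest partner. With Lemma 1, for large $H$,
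$$\underline f_\varepsilon-\eta\ \le\ \hat f\ \le\ \underline f_\eta+\eta\ \le\ f+2\eta .$$
Therefore $f(\hat\theta)\ge\sup\hat f-3\eta\ge\sup\underline f_\varepsilon-4\eta$.

Where only one strategy is $\varepsilon$-fittest, $\underline f_\varepsilon=\underline f_\eta=f+o(1)$. This gives the second assertion. ∎

## D The Price of Hidden Strategies

We construct two models that share no $\varepsilon$-hedge and cannot be distinguished.

### D.1 Two tools

**Chebyshev blocks.** Let $T_q$ be the Chebyshev polynomial of degree $q\ge2$. For $c\in[-1,1]$, the polynomial $T_q+c$ has $q$ roots $x_i\in[-1,1]$, counted with multiplicity. A *$c$-block* is a sum of $q$ independent Bernoulli variables with means $(1-x_i)/2$.

Put $w=\tanh(\lambda/4)$. Then $\coth(\lambda/2)=(w+w^{-1})/2$, and $T_q$ at this point equals $(w^q+w^{-q})/2$. So a $c$-block has moment generating function (mgf)
$$Z_c(\lambda)=\Big(\frac{e^\lambda-1}2\Big)^q\prod_i\big(\coth\tfrac\lambda2-x_i\big)=\Big(\frac{1+e^{\lambda/2}}2\Big)^{2q}\big(1+2cw^q+w^{2q}\big).\tag{6}$$

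**Lemma 4 (Indistinguishability).** Let $Q_0,Q_1$ be mixtures of boundedly many finitely supported laws on the integers, with mgfs $\mathcal M_0,\mathcal M_1$. Fix $\gamma>0$, and assume the following.

1. Each component is a sum of $\Omega(H)$ independent Bernoulli variables with means bounded away from $0$ and $1$, plus an independent remainder.
2. One component of $Q_0$ has weight bounded below and is a sum $S$ of at most $H$ independent Bernoulli variables. Let $Z$ be its mgf.
3. For complex $|\lambda|\le H^{-1/2}\log^2H$, each component's mgf is $O(Z(\operatorname{Re}\lambda))$, and
$$|\mathcal M_1(\lambda)-\mathcal M_0(\lambda)|\le H^{-\gamma+o(1)}Z(\operatorname{Re}\lambda).$$

Then the squared Hellinger distance between $Q_0$ and $Q_1$ is at most $H^{-2\gamma+o(1)}$.

*Proof.* We have $Z(\lambda)\le\exp(\lambda\mathbb ES+H\lambda^2/8)$ for real $\lambda$. By Chernoff's bound, both laws give mass $O(e^{-c\log^2H})$ to the region $|y-\mathbb ES|>\sqrt H\log H$.

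For any other integer $y$, there is a real $\lambda=O(H^{-1/2}\log H)$ at which the tilted mean of $S$ equals $y$. This holds because the tilted variance is $\Theta(H)$ for $|\lambda|\le1$.

If a sum of independent Bernoulli variables has an integer mean, that integer is a mode [20]. By Chebyshev's inequality, a mode has probability at least $c/\sqrt H$. Hence
$$Q_0(y)\ge cH^{-1/2}Z(\lambda)e^{-\lambda y}.$$
Fourier inversion gives
$$|Q_1(y)-Q_0(y)|\le e^{-\lambda y}\int_{-\pi}^\pi|(\mathcal M_1-\mathcal M_0)(\lambda+it)|\,dt .$$
For $|t|\le H^{-1/2}\log H$, use the bound in condition 3. For larger $|t|$, conditions 1 and 3 bound each component's mgf by $CZ(\lambda)e^{-cHt^2}$. Together these give
$$|Q_1(y)-Q_0(y)|\le H^{-\gamma+o(1)}Q_0(y).$$
Now sum $(\sqrt{Q_1}-\sqrt{Q_0})^2\le(Q_1-Q_0)^2/Q_0$ over these $y$, and add the tail mass. ∎

### D.2 Decoys

Fix $q>2^K$, and put $M=\lfloor H/(3q)\rfloor$ and $\tau=\tanh(\lambda/2)$. For $0\le j<K$, let
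$$\alpha_j=q^{j/K-1},\qquad a_j=\lceil H^{\alpha_j}\rceil .$$
Thus $\alpha_0=1/q$ and $\alpha_{K-1}=q^{-1/K}<1/2$.

For $b\in\{0,1\}$, let $R_b=(Z_b/Z_{-1})^M$. By (6), $R_b$ is holomorphic in $\tau$ near zero, and $R_b=\exp(O(H|\tau|^q))$.

**Lemma 5 (Doubling).** There are real polynomials $A_0,\dots,A_{K-1}$ in $\tau$, of bounded degree and with coefficients $o(1)$, such that
$$G=R_1(1+A_0)-R_0+\sum_{j=1}^{K-1}A_je^{a_j\lambda}$$
is $O(1)$ on $|\tau|\le H^{-\alpha_{K-1}}$ and vanishes at zero to order at least
$$N_*=q\,\big(2(1-q^{-1/K})\big)^{K-1}.$$

*Proof.* The function $G_0=R_1-R_0$ is $O(1)$ on $|\tau|\le H^{-\alpha_0}$, and vanishes to order $n_0=q$.

Suppose $G_{j-1}$ is $O(1)$ on $|\tau|\le H^{-\alpha_{j-1}}$ and vanishes to order at least $n_{j-1}$. Set $x=H^{\alpha_j}\tau$. By the Schwarz lemma, $G_{j-1}=O(\kappa)$ on $|x|\le1$, where
$$\kappa=H^{-(\alpha_j-\alpha_{j-1})n_{j-1}}.$$
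On the same disc, $R_1\to1$ and $e^{a_j\lambda}\to e^{2x}$ uniformly.

Put $d=\lceil(1-\alpha_{j-1}/\alpha_j)\,n_{j-1}\rceil$. The functions $x^l$ and $x^le^{2x}$, for $0\le l<d$, form a basis of solutions of a constant-coefficient differential equation of order $2d$. Their first $2d$ Taylor coefficients therefore form an invertible matrix. For large $H$, the corresponding matrix for $x^lR_1$ and $x^le^{a_j\lambda}$ has a bounded inverse.

We can thus choose real polynomials $A_j,B_j$ of degree less than $d$, with coefficients $O(\kappa)$ in the variable $x$, such that
$$G_j=G_{j-1}+B_jR_1+A_je^{a_j\lambda}$$
vanishes to order at least $n_j=2d\ge2(1-q^{-1/K})n_{j-1}$. This function is $O(1)$ on $|x|\le1$.

In the variable $\tau$, the coefficients of $A_j$ and $B_j$ are $O(\kappa H^{\alpha_j(d-1)})$. This is $o(1)$ by the choice of $d$. Taking $A_0=\sum_jB_j$ completes the proof. ∎

### D.3 The two models

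Let $d_*$ bound the degrees of the $A_j$, and put $\Pi=((1+e^\lambda)/2)^{d_*}$. Under model $b\in\{0,1\}$, let $U$ have mgf $\mathcal M_b$, where
$$\mathcal M_0=\frac\Pi K\Big(Z_0^M+\sum_{j\ge1}e^{a_j\lambda}Z_{-1}^M\Big),$$
$$\mathcal M_1=\frac\Pi K\Big(Z_1^M(1+A_0)+\sum_{j\ge1}e^{a_j\lambda}Z_{-1}^M(1+A_j)\Big).$$

Since $\tau=(e^\lambda-1)/(e^\lambda+1)$, each $\Pi\cdot(1+A_j)$ is a polynomial of degree $d_*$ in $e^\lambda$. Its coefficients tend to binomial probabilities, so they are positive for large $H$. Moreover,
$$\mathcal M_1-\mathcal M_0=\Pi Z_{-1}^MG/K\tag{7}$$
vanishes at zero. Both formulas therefore define mixtures of $K$ probability laws, with weights tending to $1/K$.

In both models, let $W$ be a sum of $M$ independent $\frac12$-blocks, independent of $U$. Define
$$r_p=U+W,\qquad r_t=U+(qM-W).\tag{8}$$
Both scores lie in $[0,H]$ for large $H$.

**Regularity.** The joint mgf evaluates $U$ at $\lambda+s$ and $W$ at $\lambda-s$. On the required domain, these arguments have real part at most $\Lambda+1$ and imaginary part at most $1$ in absolute value. There, each Bernoulli mgf has a holomorphic logarithm of modulus at most $\Lambda+2-\log\cos\frac12$. Also $1+A_j\to1$ uniformly, and $|s|\,qM/H\le1/6$. So every strategy is regular with $B=\Lambda+3$.

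**The models are indistinguishable.** Apply Lemma 4 to $U$, with $Z=\Pi Z_0^M$. Conditions 1 and 2 hold by construction.

Since $q\ge3$ and $\alpha_j<1/2$, each component's mgf is $(1+o(1))Z(\lambda)$ for real $|\lambda|\le H^{-1/2}\log^2H$. Any mgf is bounded in modulus by its value at the real part. By (7), Lemma 5, and the Schwarz lemma, condition 3 holds with $\gamma=(\frac12-q^{-1/K})N_*$.

Squared Hellinger distance is subadditive over independent samples. Hence, for any
$$e<(1-2q^{-1/K})\,N_*,\tag{9}$$
the laws of $\lceil H^e\rceil$ score pairs under the two models have total variation distance $o(1)$.

**The models share no hedge.** Define
$$g_c(\lambda)=\frac1{3q}\frac d{d\lambda}\log(1+2cw^q+w^{2q})=\frac{w^{q-1}(1-w^2)}6\cdot\frac{c+w^q}{1+2cw^q+w^{2q}} .$$
The last fraction has $c$-derivative $(1-w^{2q})/(1+2cw^q+w^{2q})^2$. So for $\lambda\ge0$, $g_c$ is nondecreasing and concave in $c$.

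By (6) and (8), a strategy built from $c$-blocks has value $\frac13+g_c-g_{1/2}+o(1)$, uniformly on $[0,\Lambda]$. Up to a term common to all strategies, its fitness is $\frac1{3q}\log(1+2cw^q+w^{2q})+o(1)$.

All strategies have $c\le0$ in model $0$, and $c\le1$ in model $1$. By (2) and concavity, the two true-reward curves satisfy
$$f^{(0)}(\lambda)+f^{(1)}(\lambda)\le\tfrac23+g_0+g_1-2g_{1/2}+o(1)\le\tfrac23+o(1)\tag{10}$$
for every $\lambda\in[0,\Lambda]$.

Put $\zeta=\tanh(\Lambda/4)$. In model $1$ at $\lambda=\Lambda$, the first strategy leads in fitness by at least $4\zeta^q/(3q)-o(1)$. Its value is at least $\frac13+c_\Lambda\zeta^q-o(1)$, where $c_\Lambda>0$ depends only on $\Lambda$.

Thus, if $\varepsilon\le c'_\Lambda\zeta^q/q$ for a small enough $c'_\Lambda$, the benchmark $\sup\underline f_\varepsilon$ in model $1$ is at least $\frac13+3\varepsilon$. In model $0$ it is at least $\frac13-o(1)$, by taking $\lambda=0$. A common $\varepsilon$-hedge would give $f^{(0)}+f^{(1)}\ge\frac23+\varepsilon-o(1)$, contradicting (10).

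Under (9), a forecaster's success probabilities in the two models therefore sum to at most $1+o(1)$. Hence $\mathsf S_K(\varepsilon)\ge(1-2q^{-1/K})N_*$.

Take the largest $q$ with $\varepsilon\le c'_\Lambda\zeta^q/q$. As $\varepsilon\to0$,
$$q\sim\frac{\log(1/\varepsilon)}{\log(1/\zeta)},\qquad N_*\sim2^{K-1}q .$$
This proves the lower bound in Theorem 2. ∎

## E Forecasting with a Single Strategy

**Estimating derivatives.** The quantity $Hf^{(j)}(0)$ is the joint cumulant of $j$ copies of $r_p$ and one copy of $r_t$. Estimate it by the same cumulant of the empirical distribution.

By regularity, the centered scores divided by $\sqrt H$ have bounded moments of every fixed order. Their empirical moments thus have error $O_P(m^{-1/2})$, uniformly over models. Cumulants are polynomials in moments, and those of order at least two are unchanged by centering. Rescaling gives
$$\hat f^{(j)}(0)-f^{(j)}(0)=O_P\big(H^{(j-1)/2}m^{-1/2}\big).\tag{11}$$

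**Proof of Theorem 3(i).** Use the estimated Taylor polynomial of degree $k$. By (11) and Cauchy's estimates, its error for $Hf(\lambda)$ is
$$O(H\lambda^{k+1})+O_P\big(\sqrt{HD^k/m}\big).$$
The first term is $o(\sqrt H)$, because $(k+1)(1-\beta)>1$. So $m=CD^k$ suffices.

For the lower bound, use (8) with $q=k+1$. In model $0$, let $U$ be a sum of $M$ independent $0$-blocks. In model $1$, replace
$$h=\lceil H^{1/2+\eta}\lambda^{-k}\rceil$$
of them by $1$-blocks. For small $\eta>0$ we have $h\le M$, because $k(1-\beta)<1$.

By (6), the expected true rewards under $\pi_\lambda$ differ by $\Theta(h\lambda^k)=\Theta(H^{1/2+\eta})$. On the disc in Lemma 4,
$$|(Z_1/Z_0)^h-1|\le H^{\eta+o(1)}D^{-k/2},$$
which tends to zero for $\eta<\beta k/2$. By Lemma 4, $D^kH^{-3\eta}$ samples cannot distinguish the models. Since $\eta$ can be taken arbitrarily small, $D^{k-o(1)}$ samples are necessary. ∎

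**Proof of Theorem 3(ii).** With $K=1$, Appendix D has $A_0=0$ and uses only independent tokens. It therefore gives the lower bound.

For the upper bound, $f$ is the average over $i$ of $\mathbb E[b_ie^{\lambda a_i}]/\mathbb E[e^{\lambda a_i}]$. For $\lambda=x+iy$ with $|y|<\pi$,
$$|\mathbb Ee^{\lambda a_i}|\ge\operatorname{Re}\mathbb E\big[e^{xa_i}e^{iy(a_i-1/2)}\big]\ge\cos(y/2)\,\mathbb Ee^{xa_i}.$$
So $f$ is holomorphic on this strip, with $|f|\le1/\cos(y/2)$.

The map $w=\tanh(\lambda/4)$ sends the strip onto the unit disc, and $\cos(y/2)=(1-|w|^2)/|1-w^2|$. Thus $|f|\le2/(1-|w|^2)$. Cauchy's estimate at radius $1-1/(d+2)$ shows that the coefficient of $w^d$ in $f$ is $O(d+1)$.

Truncating after degree $k$ therefore costs at most $C_\Lambda k\tanh^k(\Lambda/4)$ on $[0,\Lambda]$. By (11), $m=H^k$ samples estimate all retained coefficients within $o_P(1)$.

Choose the least $k$ for which this truncation bound is at most $\varepsilon/3$, and maximize the estimated curve. The result is an $\varepsilon$-hedge with probability $1-o(1)$. As $\varepsilon\to0$, $k\sim\log(1/\varepsilon)/\log\coth(\Lambda/4)$. ∎
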